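# Facial reduction is optimal among affine duals of linear conic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Nemirovski showed that the duality theorem of linear programming holds only for polyhedral cones. We determine what can be gained by replacing the Lagrangian dual with another one. For finite dimensional conic problems in equality form, we admit every dual that depends affinely on the data and satisfies weak duality for all data. Its size is the number of scalar constraints that contain the data. We prove that, for every closed convex cone and every instance, duals of size $N$ yield exactly the same bounds as facial reduction certificates of size at most $N$. The matching duals need not be convex. For semialgebraic cones, convexity costs at most a logarithmic factor on primal or dual feasible instances. For semidefinite problems of order $p\ge2$ with at least $p-1$ equations, the least size of a dual with no gap on such instances is exactly $\binom{p+2}{3}+p-1$, and convex duals reach this size asymptotically. The proof rests on an extension of Gerstenhaber's dimension bound for real matrix spaces to convex cones.

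**Key words:** linear conic problems, duality gap, extended duals, facial reduction, affine spaces of matrices.

## 1 Introduction

We study the problem

$$(P)\qquad \operatorname*{Min}_{x\in K}\ \langle c,x\rangle\quad\text{subject to}\quad Ax+b=0$$

and its Lagrangian dual

$$(D)\qquad \operatorname*{Max}_{y\in\mathcal Y}\ \langle b,y\rangle\quad\text{subject to}\quad A^*y+c\in K^*.$$

The map $A:\mathcal X\to\mathcal Y$ acts between Euclidean spaces of dimensions $n,m\ge1$, and $K\subset\mathcal X$ is a closed convex cone with dual cone $K^*$. Replacing $\mathcal X$ by the span of $K$, we assume that $K$ has nonempty interior. The cone and the spaces are fixed, while the data $\omega=(A,b,c)$ range over the whole corresponding vector space $\Omega$. An infeasible minimization problem has value $+\infty$, and an infeasible maximization problem has value $-\infty$.

Shapiro and Nemirovski [17] considered two properties of $K$:

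**(A)** There is no duality gap whenever at least one of $(P)$ and $(D)$ is feasible.

**(B)** There is no duality gap whenever both are feasible.

They proved that (A), required for every $m$, forces $K$ to be polyhedral, and that (B) can fail in dimension four. Further results on (B) are in [9, 20].

These statements concern one particular dual. Larger duals without a gap were constructed for semidefinite problems by Ramana [14] and by Klep and Schweighofer [7], for nice cones by Pataki [13], for general cones by Liu and Pataki [8], and within second order cone programming by Hu [6]. Most of them encode the facial reduction procedure of Borwein and Wolkowicz [2]; see [15]. Examples on which that procedure needs many steps are known [18], but such examples do not by themselves exclude a small dual built on another principle. This leads to the following problem.

- For a given cone, describe all bounds that can be proved by any dual of a given size.

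We solve it in the following model. An *affine dual of size $N$* is a family of problems

$$(E)\qquad \operatorname*{Max}_{z\in Z}\ g_0(z,\omega)\quad\text{subject to}\quad g_i(z,\omega)=0,\quad i=1,\dots,N,$$

where $Z$ is an arbitrary set independent of $\omega$, each $g_i(z,\cdot)$ is affine, and $\operatorname{val}(E)\le\operatorname{val}(P)$ for all $\omega\in\Omega$. We call $(E)$ a *convex dual* if, in addition, $Z$ is a finite dimensional closed convex set and each $g_i(\cdot,\omega)$ is affine. A convex dual can be written as a linear conic problem.

Constraints free of the data belong to the description of $Z$. Inequalities and conic constraints are handled by slack variables. Thus $(D)$ has size $n$, and the duals of [6, 8, 13, 14], written for $(P)$, are affine duals. A lower bound on $N$ also bounds the total number of scalar constraints. An upper bound on $N$ says nothing about the number of variables or the tractability of $Z$.

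Next we assign a size to facial reduction. Let $y_0,\dots,y_\ell\in\mathcal Y$ and $F_0=K$, and suppose that

$$A^*y_j\in F_j^*,\qquad \langle b,y_j\rangle=0,\qquad F_{j+1}=F_j\cap(A^*y_j)^\perp\qquad(0\le j<\ell).\tag{1}$$

Each $F_j$ is a face of $K$ containing the feasible set of $(P)$. We call these vectors a *certificate for* $t\in\mathbb R$ if one of the following holds:

(i) $A^*y_\ell+c\in F_\ell^*$ and $\langle b,y_\ell\rangle\ge t$;

(ii) $A^*y_\ell\in F_\ell^*$ and $\langle b,y_\ell\rangle>0$.

A certificate proves that $\operatorname{val}(P)\ge t$, in case (ii) by proving infeasibility (cf. [8, 19]). Its *size* is

$$\ell+\sum_{j=0}^{\ell}\dim F_j\tag{2}$$

in case (i), and one more in case (ii). Let $v_N(\omega)$ be the supremum of the numbers $t$ that have a certificate of size at most $N$.

**Theorem 1** *Let $K$ be any closed convex cone as above, and let $N\ge0$.*

(a) *If an affine dual of size $N$ has, at the data $\omega$, a feasible point with objective value $t$, then $\omega$ has a certificate for $t$ of size at most $N$.*

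(b) *There is one affine dual of size $N$ which, for all $\omega$ and $t$, has a feasible point of value at least $t$ whenever $\omega$ has a certificate for $t$ of size at most $N$.*

So there is a strongest affine dual of each size, and its optimal value is $v_N$. Only weak duality is assumed in (a), and the conclusion holds instance by instance with no loss in size. In particular, $(D)$ is the strongest affine dual of size $n$.

The dual in (b) need not be convex. For semialgebraic cones this can be repaired at a small cost.

**Theorem 2** *Let $K$ be semialgebraic and $N\ge n$. There is a convex dual of size at most $3N\lceil\log_2(n+1)\rceil$ whose value is at least $v_N(\omega)$ whenever $(P)$ or $(D)$ is feasible.*

Section 2 proves a min–max theorem for affine spaces of matrices whose kernels avoid a convex cone. Sections 3 and 4 prove Theorems 1 and 2. In Section 5 we find the least sizes that restore (A) and (B) for semidefinite problems, and the least size that restores (A) for products of Lorentz cones.

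## 2 Preliminary results

In this section $U$ and $V$ are Euclidean spaces. A *blunt cone* is a subset of $U\setminus\{0\}$, possibly empty, that is closed under addition and multiplication by positive scalars. For a blunt cone $G$ put $d(G)=\dim\operatorname{span}G$, so that $d(\emptyset)=0$. Its relative interior $\operatorname{ri}G$ is open in $\operatorname{span}G$. If intersection with a linear hyperplane changes $G$, then it lowers $d(G)$ by at least one.

A *reduction* of a blunt cone $C$ is a sequence $G_0=C$, $G_{j+1}=G_j\cap\ker\theta_j$, where each linear functional $\theta_j$ is nonnegative and not identically zero on $G_j$. Its *cost* is $\sum_j d(G_j)$, the last set included.

We pair tensors with linear maps $M:U\to V$ by $\langle v\otimes u,M\rangle=\langle v,Mu\rangle$. Let $\mathcal E$ be an affine space of such maps, and let $W\subset V\otimes U$ be the annihilator of its direction space. Then $\dim W=\operatorname{codim}\mathcal E$, and for any $M\in\mathcal E$ and $u\in U$,

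$$\{M'u:M'\in\mathcal E\}=Mu+\{v:v\otimes u\in W\}^\perp.\tag{3}$$

For a subspace $S\subset V$ we write $w(S)=\dim\big(W\cap(S\otimes U)\big)$.

**Proposition 1** *Let $C\subset U$ be a blunt cone and let $M:U\to V$ satisfy $C\cap\ker M=\emptyset$. The following numbers are equal:*

- *the least codimension of an affine space of maps that contains $M$ and all of whose members have kernel disjoint from $C$;*
- *the least cost of a reduction of $C$ to the empty set by functionals of the form $\langle v,M\,\cdot\rangle$.*

Two lemmas are needed. The monomial count in the first is an elementary case of Macaulay's growth bound [11].

**Lemma 1** *Let $W\subset V\otimes U$ and $S\subset V$ be subspaces, and let $G$ be a nonempty blunt cone. Suppose that for every $u\in G$ there is $v\notin S$ with $v\otimes u\in W$. Then there is a subspace $S'\supset S$, with $k=\dim S'-\dim S\ge1$, such that*

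$$w(S')-w(S)\ \ge\ \sum_{h=0}^{k-1}\max\{d(G)-h,\,1\}.\tag{4}$$

**Proof.** The image of $W$ in $(V/S)\otimes U$ meets $(S'/S)\otimes U$ in a space of dimension $w(S')-w(S)$. We may therefore assume that $S=\{0\}$.

Let $d=d(G)$, and let $u_1,\dots,u_d$ be coordinates on $\operatorname{span}G$. The matrix of the map $v\mapsto v\otimes u+W$ depends linearly on $u$. It has a nontrivial kernel on a nonempty open subset of $\operatorname{span}G$, hence also over the field $\mathbb R(u_1,\dots,u_d)$. Clearing denominators gives a nonzero polynomial map $v(\cdot)$ with

$$v(u)\otimes u\in W\qquad\text{for all }u\in\operatorname{span}G.$$

Let $S'$ be the span of its values. In a basis of $S'$, the coordinates $f_1,\dots,f_k$ of $v(\cdot)$ are linearly independent polynomials. The tensors $v(u)\otimes u$ span a subspace of $W\cap(S'\otimes U)$ whose dimension equals that of the span of the polynomials $f_iu_a$.

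Order monomials lexicographically, with $u_1$ the largest variable. After a change of basis, the leading monomials of the $f_i$ satisfy $\mu_1<\dots<\mu_k$. Then $w(S')$ is at least the number of distinct monomials $\mu_iu_a$.

For $h<i$, an equality $\mu_hu_a=\mu_iu_{a'}$ determines both $a$ and $a'$. Thus at least $d-(i-1)$ of the monomials $\mu_iu_a$ do not arise from $\mu_1,\dots,\mu_{i-1}$. Moreover, $\mu_iu_1$ never arises from them, because it is larger than every $\mu_hu_a$ with $h<i$. Summing over $i$ gives (4). ∎

The second lemma replaces arbitrary hyperplanes by supporting ones at no extra cost.

**Lemma 2** *Let $C$ be a blunt cone and let $\varphi_0,\dots,\varphi_{r-1}$ be linear functionals. Put $L_i=\bigcap_{h<i}\ker\varphi_h$, with $L_0=U$. There is a reduction of $C$ by linear combinations of the $\varphi_i$, of cost at most $\sum_{i=0}^r d(C\cap L_i)$, whose last set $G$ is empty or satisfies $L_r\cap\operatorname{ri}G\ne\emptyset$.*

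**Proof.** Call an index $i<r$ *essential* for a blunt cone $G$ if $\varphi_i$ does not vanish identically on $L_i\cap\operatorname{span}G$. An inessential index remains inessential when $G$ shrinks. If $L_i$ meets $\operatorname{ri}G$, then $G\cap L_i$ spans $L_i\cap\operatorname{span}G$, and so

$$d(G)=d(G\cap L_i)+\#\{h<i: h\text{ is essential for }G\}.\tag{5}$$

Define

$$\pi(G)=d(G\cap L_r)+\sum_{i\text{ essential for }G}d(G\cap L_i).$$

The number $\pi(C)$ does not exceed the claimed bound.

Suppose that $G\ne\emptyset$ and that $L_r$ misses $\operatorname{ri}G$. Let $i<r$ be the largest index for which $L_i$ meets $\operatorname{ri}G$. Separating $L_{i+1}$ from $\operatorname{ri}G$ [16, Theorem 11.2], we get a combination $\theta$ of $\varphi_0,\dots,\varphi_i$ that is positive on $\operatorname{ri}G$. Put $G'=G\cap\ker\theta$.

On $L_i$ the functional $\theta$ is a multiple of $\varphi_i$, and it is positive somewhere on $G\cap L_i$. Hence $i$ is essential for $G$ and inessential for $G'$. For each $h<i$, the functional $\theta$ is positive somewhere on $G\cap L_h$, so $d(G'\cap L_h)\le d(G\cap L_h)-1$. No term of $\pi$ increases. By (5),

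$$\pi(G)-\pi(G')\ge d(G).$$

Start from $C$ and repeat this step for as long as it applies. The last set $G$ satisfies $\pi(G)\ge d(G)$. This is trivial if $G$ is empty. Otherwise it follows from (5) with $i=r$, since every essential index contributes at least one to $\pi(G)$. Adding the inequalities bounds the cost by $\pi(C)$. ∎

**Proof of Proposition 1.** Given a reduction to the empty set by functionals $\langle v_j,M\,\cdot\rangle$, require that $\langle v_j,(M'-M)\,\cdot\rangle$ vanish on $\operatorname{span}G_j$ for each $j$. These equations define an affine space of maps $M'$ whose codimension is at most the cost. The same reduction works for each of its members, so their kernels miss $C$.

Conversely, let $\mathcal E$ be an affine space as in the statement, and put

$$C(S)=\{u\in C:Mu\in S^\perp\}.$$

For $u\in C(S)$ there is $v\notin S$ with $v\otimes u\in W$, since otherwise the set (3) would contain $0$. Applying Lemma 1 repeatedly with $G=C(S)$, we obtain subspaces $\{0\}=S_0\subset\dots\subset S_q$ with $C(S_q)=\emptyset$.

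Pass from $S_i$ to $S_{i+1}$ by adjoining one vector at a time. Each step intersects the current set with the kernel of a functional. Discard the steps that do not change the set, and charge each remaining step the dimension of the set to which it is applied. Between $S_i$ and $S_{i+1}$ these charges decrease strictly, starting from $d(C(S_i))$. By (4), their sum is at most $w(S_{i+1})-w(S_i)$. The total charge is therefore at most $\dim W$. Lemma 2 now gives a reduction to the empty set of cost at most $\dim W$. ∎

**Example 1** Let $C$ consist of the vectors in $\mathbb R^n$ whose first nonzero coordinate is positive. A square matrix has kernel disjoint from $C$ exactly when it is invertible. Every subspace is spanned by its intersection with $C$, so every reduction to the empty set costs $n+(n-1)+\dots+1$. Hence an affine space of invertible real matrices has dimension at most $\binom n2$, a known bound [4, 12]. Applied to $I+\mathcal N$, it gives the real case of Gerstenhaber's bound [5] for linear spaces $\mathcal N$ of nilpotent matrices.

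## 3 Optimality of facial reduction

**Proof of Theorem 1(a).** Let $z$ be feasible for $(E)$ at $\omega$, with $g_0(z,\omega)=t$. Put

$$U=\mathcal X\times\mathbb R,\qquad V=\mathcal Y\times\mathbb R,\qquad C=K\times(0,\infty),\qquad \Gamma=\{0\}\times(-\infty,0)\subset V,$$

and identify $\mathcal Y$ with $\mathcal Y\times\{0\}$. To each $\omega'=(A',b',c')$ at which $z$ is feasible, associate the map

$$M'(x,\tau)=\big(A'x+\tau b',\ \langle c',x\rangle-\tau g_0(z,\omega')\big).$$

These maps form an affine space $\mathcal E$. Let $M$ be its member corresponding to $\omega$. The space of all linear maps $U\to V$ has dimension $\dim\Omega+1$, so $\dim W\le N+1$.

The map $(x,\tau)\mapsto(0,\tau)$ is not a direction of $\mathcal E$, because $M'$ is determined by $\omega'$. Therefore $W\not\subset\mathcal Y\otimes U$, and

$$w(\mathcal Y)\le N.\tag{6}$$

Weak duality says that $M'u\notin\Gamma$ for all $M'\in\mathcal E$ and $u\in C$.

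*Step 1: a chain of subspaces.* For a subspace $S\subset V$ define the blunt cone

$$C(S)=\{u\in C:Mu\in S^\perp+\Gamma\}.$$

For $u\in C(S)$ there is $v\notin S$ with $v\otimes u\in W$, since otherwise the set (3) would meet $\Gamma$. Lemma 1 thus gives subspaces $\{0\}=S_0\subset\dots\subset S_q$ such that $C(S_q)=\emptyset$ and each pair $S_i\subset S_{i+1}$ satisfies (4) with $G=C(S_i)$.

Pass from $S_i$ to $S_{i+1}$ by adjoining one vector at a time, and call these steps a *block*. Since $\mathcal Y$ is a hyperplane in $V$, all the vectors can be taken in $\mathcal Y$, with at most one exception in the entire chain. The exceptional vector has the form $(y^*,1)$, and we place it last in its block. We call its step *special* and the other steps *ordinary*.

The initial set is $C(S_0)=C$. An ordinary step with vector $y$ intersects the current set with the kernel of $\langle y,Ax+\tau b\rangle$. The special step intersects it with $\{\psi<0\}$, where

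$$\psi(x,\tau)=\langle c,x\rangle-\tau t+\langle y^*,Ax+\tau b\rangle.$$

*Step 2: counting.* Discard the ordinary steps that do not change the current set. Charge each remaining step $\max\{d(G),1\}$, where $G$ is the set to which it is applied. Each remaining ordinary step lowers the dimension, and the special step is last in its block. So the charges in a block sum to at most the right side of (4), and the total charge is at most $w(S_q)\le N+1$.

If there is no special step, then $S_q\subset\mathcal Y$ and the total is at most $N$ by (6). In that case append a special step with $y^*=0$. It is applied to the empty set and is charged one. In all cases there is now exactly one special step, and the total charge is at most $N+1$.

Let $\varphi_0,\dots,\varphi_{r-1}$ be the functionals of the remaining ordinary steps, and put $D_i=C\cap L_i$, with $L_i$ as in Lemma 2. The step with $\varphi_i$ is applied to a nonempty set, which is either $D_i$ or $D_i\cap\{\psi<0\}$. A nonempty intersection of a convex set with an open half-space has the same span as the convex set. Hence this step is charged $d(D_i)$. The special step is applied to a set containing $D_r$. The final set $D_r\cap\{\psi<0\}$ is empty. We conclude that

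$$\psi\ge0\ \text{ on }D_r,\qquad \sum_{i<r}d(D_i)+\max\{d(D_r),1\}\le N+1.\tag{7}$$

*Step 3: the certificate.* Apply Lemma 2 to $C$ and the $\varphi_i$. The functionals of the resulting reduction have the form $\langle y_j,Ax+\tau b\rangle$. Such a functional is nonnegative on $F_j\times(0,\infty)$ exactly when $A^*y_j\in F_j^*$ and $\langle b,y_j\rangle\ge0$. If $\langle b,y_j\rangle=0$, the next set is $F_{j+1}\times(0,\infty)$, with $F_{j+1}$ as in (1). If $\langle b,y_j\rangle>0$, the next set is empty. Let $F_\ell\times(0,\infty)$ be the last nonempty set. The cost of the reduction is $\sum_{j\le\ell}(\dim F_j+1)$.

If the reduction ends with the empty set, then $D_r=\emptyset$ and (7) bounds the cost by $N$. We have a certificate of type (ii) whose size equals this cost.

Otherwise the cost is at most $N+1$, and $L_r$ meets the relative interior of $G=F_\ell\times(0,\infty)$. Since $\psi\ge0$ on $G\cap L_r$, we have $\psi\in G^*+L_r^\perp$ [16, Corollary 16.4.2]. Hence, for some $y_\ell\in\mathcal Y$,

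$$\langle c,x\rangle-\tau t+\langle y_\ell,Ax+\tau b\rangle\ge0\qquad(x\in F_\ell,\ \tau>0).$$

This is condition (i). The size of the certificate is the cost minus one, which is at most $N$. ∎

**Proof of Theorem 1(b).** Let an element $z\in Z$ consist of data $\bar\omega$, a number $t$, and a certificate for $t$ at $\bar\omega$ of size at most $N$. The constraints attached to $z$ require the following linear functions of $\omega$ to take the same values as at $\bar\omega$:

- for $j<\ell$, the number $\langle b,y_j\rangle$ and the projection of $A^*y_j$ onto $\operatorname{span}F_j$;
- in case (i), the projection of $A^*y_\ell+c$ onto $\operatorname{span}F_\ell$;
- in case (ii), the number $\langle b,y_\ell\rangle$ and the projection of $A^*y_\ell$ onto $\operatorname{span}F_\ell$.

The number of scalar equations is the size of the certificate, and we pad the list with equations $0=0$. The objective is $\langle b,y_\ell\rangle$ in case (i) and $t$ in case (ii). At any $\omega$ satisfying the equations, the same vectors form a certificate for the objective value, so weak duality holds. Finally, $z$ is feasible at $\bar\omega$ with value at least $t$. ∎

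## 4 Convex duals

Liu and Pataki [8, Lemma 1] observed that facial reduction sequences form a convex cone. Their construction uses $n+1$ equations for each step, however small the current face may be. We keep convexity while letting consecutive steps share equations. The facts about semialgebraic sets used below can be found in [1].

**Lemma 3** *Let $K$ be semialgebraic. Partition $\{0,\dots,J-1\}$ into intervals $I$, and assign to each an integer $\delta_I\ge0$. There is a convex dual of size*

$$n+\sum_I N_I,\qquad N_I=n+|I|(\delta_I+1),$$

*with the following property. It has a feasible point of value at least $t$ whenever there is a certificate for $t$ of type* (i) *such that $\ell\le J$ and $\dim F_{\min I}\le\delta_I$ for all $I$ with $\min I<\ell$.*

**Proof.** Fix $I$, and let $\Sigma_I$ be the union of the spaces $(\operatorname{span}F\times\mathbb R)^I$ over all faces $F$ of dimension at most $\delta_I$. The face with $x$ in its relative interior has span

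$$\{h:x\pm\varepsilon h\in K\text{ for some }\varepsilon>0\}.$$

Thus $\Sigma_I$ is the union of a semialgebraic family of subspaces parametrized by points of $K$, and $\dim\Sigma_I\le N_I$. Its unit vectors form a set of dimension less than $N_I$. For a linear map into $\mathbb R^{N_I}$, annihilating a given unit vector is a condition of codimension $N_I$. Hence there is a linear map

$$\Phi_I:(\mathcal X\times\mathbb R)^I\to\mathbb R^{N_I}$$

that is injective on each of these subspaces. For $j\in I$, let $\Phi_j$ be its restriction to the $j$th factor.

The dual variables are $y_j\in\mathcal Y$ and $s_j\in\mathcal X$ for $j<J$, further vectors $y\in\mathcal Y$ and $s\in\mathcal X$, and affine maps $\rho_I:\Omega\to\mathbb R^{N_I}$. Given these variables, put $H_0=K$ and $H_{j+1}=H_j\cap s_j^\perp$. Let $Z_0$ be defined by $s_j\in H_j^*$, $s\in H_J^*$ and the identities

$$\langle\rho_I(\omega),\Phi_j(x,\tau)\rangle=\langle y_j,Ax+\tau b\rangle-\langle s_j,x\rangle,\tag{8}$$

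required for all $\omega\in\Omega$, $j\in I$, $x\in H_j$ and $\tau\in\mathbb R$.

The set $Z_0$ is semialgebraic and independent of the data. It is also a convex cone. Indeed, by induction the faces belonging to the sum of two elements are the intersections $H_j\cap H_j'$ of their faces, and the defining conditions can be added on these intersections. Consider

$$\operatorname*{Max}_{Z_0}\ \langle b,y\rangle\quad\text{subject to}\quad A^*y+c=s,\qquad \rho_I(\omega)=0\ \text{ for all }I.\tag{9}$$

This problem has the stated size, and it is affine in the variables and in the data separately.

Take a feasible point of (9) and a feasible point $x$ of $(P)$. If $x\in H_j$, then (8) with $\tau=1$ gives $\langle s_j,x\rangle=0$, so $x\in H_{j+1}$. Hence $x\in H_J$ and $\langle c,x\rangle-\langle b,y\rangle=\langle s,x\rangle\ge0$. This is weak duality.

Now take a certificate at $\bar\omega=(\bar A,\bar b,\bar c)$ as in the statement. Use its last vector as $y$, with $s=\bar A^*y+\bar c$. For $j<\ell$ use its vectors $y_j$, with $s_j=\bar A^*y_j$. For $\ell\le j<J$ put $y_j=0$ and $s_j=0$.

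If $\min I\ge\ell$, take $\rho_I=0$. Otherwise consider the functional

$$(x_j,\tau_j)_{j\in I}\mapsto\sum_{j\in I}\big(\langle y_j,Ax_j+\tau_jb\rangle-\langle s_j,x_j\rangle\big)$$

on $(\operatorname{span}F_{\min I}\times\mathbb R)^I$. It is affine in $\omega$ and vanishes at $\bar\omega$. Its composition with a left inverse of $\Phi_I$ on this space defines $\rho_I(\omega)$. Then (8) holds, and we have a feasible point of (9) at $\bar\omega$ of value at least $t$.

It remains to represent $Z_0$ as a projection of a closed convex set. This is a known property of $\sigma$-compact convex sets (cf. [3]), and we include the argument. Being semialgebraic and convex, $Z_0$ is an increasing union of nonempty compact convex sets $Q_i$. Put

$$a_i=i\Big(1+\max_{z\in Q_i}\|z\|\Big),\qquad Z=\operatorname{cl}\operatorname{conv}\bigcup_{i\ge1}\big(Q_i\times[a_i,\infty)\big).$$

The projection of $Z$ contains $Z_0$. Conversely, by Carathéodory's theorem a point of $Z$ is a limit of convex combinations with a fixed number of terms. Along a subsequence, each term either comes from a fixed $Q_i$ or has $i\to\infty$. For a term $z$ of the second kind with weight $\lambda$, the product $\lambda a_i$ is bounded, so $\lambda(1+\|z\|)\to0$. The projected limit is therefore a convex combination of points of $Z_0$. Replacing $Z_0$ by $Z$ in (9) finishes the proof. ∎

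**Proof of Theorem 2.** Suppose that $(P)$ or $(D)$ is feasible, and take a certificate for $t$ of size at most $N$. If it has type (ii), then $(D)$ has a feasible point $\bar y$. Replacing $y_\ell$ by $\bar y+\lambda y_\ell$ with large $\lambda$ gives type (i). After deleting the steps with $F_{j+1}=F_j$, we also have $\ell\le n$.

Let $q=\lceil\log_2(n+1)\rceil$. For $0\le h<q$ take

$$I_h=\{2^h-1,\dots,2^{h+1}-2\},\qquad \delta_{I_h}=\lfloor N/2^h\rfloor-1.$$

If $\min I_h<\ell$, then (2) gives $2^h(\dim F_{\min I_h}+1)\le N$. So Lemma 3 applies, and the resulting dual has size at most $n+q(n+N)\le3Nq$. ∎

## 5 Discussion of properties (A) and (B)

Let $\alpha_m(K)$ be the least size of an affine dual with $\operatorname{val}(E)=\operatorname{val}(P)$ whenever $(P)$ or $(D)$ is feasible. Define $\beta_m(K)$ in the same way, with equality required only when both are feasible.

**Proposition 2** *The number $\alpha_m(K)$ is the maximum, over all primal or dual feasible data and all real $t<\operatorname{val}(P)$, of the least size of a certificate for $t$. The same formula over data that are both primal and dual feasible gives $\beta_m(K)$. Moreover,*

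$$n\le\beta_m(K)\le\alpha_m(K)\le n(n+3)/2.$$

*For problems with $m$ equations,* (A) *holds if and only if $\alpha_m(K)=n$, and* (B) *holds if and only if $\beta_m(K)=n$.*

**Proof.** The formulas follow from Theorem 1. No certificate has size less than $n$, and those of size $n$ are feasible points of $(D)$. Thus $v_n=\operatorname{val}(D)$, which gives the lower bound and the two equivalences.

For the upper bound we recall the usual reduction step. Suppose that $(P)$ or $(D)$ is feasible, and let $F$ be a face reached by (1). Write $(D_F)$ for the Lagrangian dual with $F$ in place of $K$. If $(D_F)$ has a gap, then $\operatorname{ri}F$ contains no feasible point. Separation gives $y$ such that $\langle y,Ax+\tau b\rangle$ is nonnegative and not identically zero on $F\times(0,\infty)$.

If $\langle b,y\rangle>0$, then $(P)$ is infeasible, $(D)$ is feasible and $(D_F)$ is unbounded, so there is no gap. Hence $\langle b,y\rangle=0$, and $y$ gives a strictly smaller face. After at most $n$ steps the gap is closed, and (2) is at most $n+n(n+1)/2$. ∎

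We now compute both numbers for the cone $\mathcal S^p_+$ of positive semidefinite matrices. Put

$$\sigma_p(r)=r+\sum_{j=0}^{r}\binom{p-j+1}{2}.$$

**Proposition 3** *For $p\ge2$ and $m\ge1$,*

$$\alpha_m(\mathcal S^p_+)=\sigma_p(\min\{m,p-1\}),\qquad \beta_m(\mathcal S^p_+)=\sigma_p(\min\{m-1,p-2\}).$$

*In particular, for $m\ge p-1$,*

$$\alpha_m(\mathcal S^p_+)=\binom{p+2}{3}+p-1,\qquad \beta_m(\mathcal S^p_+)=\binom{p+2}{3}+p-3.$$

*There is a convex dual of size $p^3/6+O(p^{5/2})$ with no gap whenever $(P)$ or $(D)$ is feasible.*

**Proof.** Perform strict reduction steps, as in the preceding proof, until the gap is closed. Each $F_j$ is isomorphic to a semidefinite cone of order at most $p-j$. The vectors $y_0,\dots,y_{\ell-1}$ are linearly independent and orthogonal to $b$, so $\ell\le m$. Faces of order at most one are polyhedral, so $\ell\le p-1$.

If both problems are feasible, a gap requires $b\ne0$, and hence $\ell\le m-1$. Faces of order at most two have property (B) by [17, Proposition 4], so then also $\ell\le p-2$. This proves the upper bounds.

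For the lower bounds we use variants of the familiar instances with long reductions [18]. Put

$$h_1(X)=X_{11},\qquad h_i(X)=X_{ii}+2X_{i-1,p}\quad(2\le i\le p-1).$$

Consider the following problems over $\mathcal S^p_+$, padded if necessary with equations $0=0$:

$$\operatorname{Min}\ 2X_{rp}\quad\text{subject to}\quad h_1=\dots=h_r=0,\tag{10}$$

with $r=\min\{m,p-1\}$, and

$$\operatorname{Min}\ X_{r+1,r+1}\quad\text{subject to}\quad h_1=\dots=h_r=0,\quad h_{r+1}=1,\tag{11}$$

with $r=\min\{m-1,p-2\}$. In (11) we may assume $r\ge1$, because $\sigma_p(0)=n$.

Let $T_j$ be the face of matrices whose first $j$ rows vanish. The feasible points of both problems lie in $T_r$. Thus (10) has value $0$ and (11) has value $1$. The Lagrangian dual of (11) is feasible at $y=0$.

Let $j<r$ and $\mu\in\{0,1\}$, and suppose that $A^*y+\mu c\in T_j^*$. Write $\eta_i$ for the coordinates of $y$, and in (10) put $\eta_{r+1}=\mu$. The principal submatrix of $A^*y+\mu c$ indexed by $j+1,\dots,p$ is positive semidefinite, and its last diagonal entry is zero. So its last column vanishes, which gives

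$$\eta_{j+2}=\dots=\eta_{r+1}=0.$$

For $\mu=0$ the functional equals $\eta_{j+1}X_{j+1,j+1}$ on $T_j$. A reduction step from $T_j$ therefore leads to $T_j$ or $T_{j+1}$.

In (10) the case $\mu=1$ is impossible, so no certificate ends at $T_j$. In (11) we get $\langle b,y\rangle=-\eta_{r+1}=0$, so no certificate for a positive $t$ ends there. The relevant certificates must pass through all of $T_0,\dots,T_r$, and have size at least $\sigma_p(r)$. Proposition 2 gives the lower bounds.

For the last assertion, apply Lemma 3 with $J=p-1$. Use consecutive intervals of length $\lceil\sqrt p\,\rceil$, the last possibly shorter, and put $\delta_I=\binom{p-\min I+1}{2}$. For $j\in I$, the number $\delta_I$ exceeds $\binom{p-j+1}{2}$ by $O(p^{3/2})$. There are $O(\sqrt p)$ intervals, each adding $n=O(p^2)$ further equations. The total is $p^3/6+O(p^{5/2})$. ∎

Ramana's dual with $p$ reduction steps has size $p(n+1)+n\sim p^3/2$. For $m\ge p-1$ it is therefore asymptotically within a factor of three of the optimum. The proof also shows that an affine dual of size below $\beta_m(\mathcal S^p_+)$ cannot close any part of the gap of (11).

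The next result concerns products, the source of the finite gap in [17, Example 1].

**Proposition 4** *Let $K=K_1\times\dots\times K_k$, where the $K_i$ are nonpolyhedral closed convex cones of dimensions $n_1\le\dots\le n_k$, and let $m\ge k$. Every affine dual with no gap on all primal feasible data has size at least*

$$\sum_{i=1}^k i\,n_i+\frac{k(k+3)}2.\tag{12}$$

*If all proper faces of the $K_i$ have dimension at most one, as for Lorentz cones, then $\alpha_m(K)$ equals* (12).

**Proof.** By [17, Proposition 2], applied to $K_i^*$, there is a nonzero $u_i\in K_i^*$ such that $K_i^*+\mathbb Ru_i$ is not closed. Choose $f_i$ in its closure $(K_i\cap u_i^\perp)^*$ but outside the cone itself. Then $\lambda u_i+\mu f_i\in K_i^*$ implies $\mu\le0$. Since $f_i$ is a boundary point of the closure, there is also a nonzero $e_i\in K_i$ orthogonal to both $u_i$ and $f_i$.

Minimize $\langle f_k,x_k\rangle$ over $K$ subject to

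$$\langle u_1,x_1\rangle=0,\qquad \langle u_i,x_i\rangle+\langle f_{i-1},x_{i-1}\rangle=0\quad(2\le i\le k).$$

By induction, feasible points satisfy $\langle u_i,x_i\rangle=0$ for all $i$, so the value is $0$. Each $e_i$, placed in the $i$th factor, is feasible.

The $i$th component of $A^*y+\mu c$ is $\eta_iu_i+\eta_{i+1}f_i$, where $\eta_{k+1}=\mu\in\{0,1\}$. Suppose that it lies in $K_i^*$ for all $i>j$, where $j<k$. Working downward from $i=k$, we get $\eta_{i+1}=0$ and $\eta_i\ge0$ for each such $i$. Hence no certificate ends at a face whose last $k-j$ factors are intact, and a reduction step from such a face leaves the last $k-j-1$ factors intact. Every certificate thus has $\ell\ge k$ and

$$\dim F_j\ge j+\sum_{i>j}n_i\qquad(0\le j\le k).\tag{13}$$

Substitution in (2) and Theorem 1 give (12).

For the upper bound we use partial polyhedrality, as in [10]. Write the current face as $F=Q'\times Q$, where $Q$ is the product of the intact factors and $Q'$ is polyhedral. Suppose that $(P)$ or $(D)$ is feasible and that $(D_F)$ has a gap. Then some factor is intact, and $Q'\times\operatorname{ri}Q$ contains no feasible point [16, Theorem 20.1].

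By [16, Theorem 20.2], the polyhedron $-b-A(Q')$ can be separated from $A(Q)$ by a hyperplane that does not contain $A(Q)$. Its normal $y$ satisfies $A^*y\in F^*$ and $\langle b,y\rangle\ge0$. As in Proposition 2, the gap forces $\langle b,y\rangle=0$. Hence $A^*y$ does not vanish on $Q$, and the step reduces an intact factor to dimension at most one. The gap is therefore closed within $k$ steps, along faces that satisfy the reverse of (13). ∎

**Example 2** Let $\mathcal C_p$ be the cone of completely positive matrices of order $p\ge4$, generated by the matrices $\xi\xi^T$ with $\xi\in\mathbb R^p_+$. Put $q=\lfloor p/4\rfloor$, and split the first $4q$ coordinates of $\xi$ into vectors $a,a',e,e'\in\mathbb R^q_+$. Consider the quadratic form

$$\Big(\sum_i(a_i-e_i)\Big)^2+\Big(\sum_i(a'_i-e'_i)\Big)^2+\sum_{i\ne j}\big[(a_i+a'_i)(a_j+a'_j)+(e_i+e'_i)(e_j+e'_j)\big],$$

and add the squares of any remaining coordinates. The form is nonnegative on $\mathbb R^p_+$. Its zeros there are the vectors with $a_i=e_j$ and $a'_i=e'_j$ for some pair $(i,j)$, and all other coordinates zero.

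The form thus exposes a face of $\mathcal C_p$ that is a sum of $q^2$ copies of the three-dimensional nonpolyhedral cone $\mathcal C_2$. The sum is direct, because the summand $(i,j)$ can be read from the submatrix with rows $a_i,a'_i$ and columns $e_j,e'_j$.

Reserving one equation to expose this face turns an affine dual for $\mathcal C_p$ into one of the same size for $(\mathcal C_2)^{q^2}$, and preserves the absence of a gap on primal feasible data. For $m\ge q^2+1$, Proposition 4 gives $\alpha_m(\mathcal C_p)\ge2q^4$. Together with Proposition 2, this shows that $\alpha_m(\mathcal C_p)$ has order $p^4$ for such $m$. Completely positive problems therefore reach, up to a constant factor, the largest dual size that any cone of their dimension can require.
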